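\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Optimal Cost of a Nearest-Neighbor Data Dividend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a classifier creates value from examples supplied by several contributors, Owen values give a way to share it. Bax showed that these values can be computed in polynomial time for $k$-nearest neighbor classifiers. This paper determines the polynomial. For $n$ examples, a fixed number $D$ of labels, and arbitrary coalitions, we compute all Owen values to $b$ bits, deterministically, in $nk^D(b+\log n)^{O(1)}$ time. We also show that, under the Strong Exponential Time Hypothesis, $nk^D$ cannot be improved by a polynomial factor, even for the value of one example under the ordinary voting rule.
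\end{abstract}

\section{Introduction}
Data often arrives in collections. A hospital contributes the records of its patients, and a retailer contributes the purchases of its customers. A payment rule for data should take account of who contributes together. Shapley values \cite{shapley} treat each example as an independent participant, and Owen values \cite{owen77} extend them to examples grouped into coalitions.

Bax \cite{bax} derived both values for $k$-nearest neighbor classifiers with two labels. His method finds all $n$ Shapley values in $O(n\log n)$ time. His formula for Owen values is much more costly: with $m$ coalitions, evaluating its recurrence for each pair of examples takes $O(n^2m^2k^2)$ arithmetic operations. This raises the question of how much of the extra cost is necessary.

Later work has mostly concerned individual examples. Jia et al.\ \cite{jia} obtain $O(n\log n)$ time for soft labels, and Wang, Mittal, and Jia \cite{wang} obtain time quadratic in $n$ for weighted votes. For weights on a grid, Lyu and Peng \cite{lyu} reduce this to time linear in $n$ after sorting, and Zhang et al.\ \cite{zhang} give fast methods for Banzhaf values. For contributors of several examples, Jia et al.\ enumerate sets of up to $k$ contributors, and Karla\v{s} et al.\ \cite{karlas} give polynomial-time Shapley values for data that passes through certain pipelines. To our knowledge, no matching upper and lower bounds have been published for coalitions.

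We prove three bounds, for any fixed number $D\ge2$ of labels.
\begin{itemize}
\item All Owen values can be computed to within $2^{-b}$ in $O(nk^D(b+\log n)^{D+2})$ operations on numbers of $O(b+\log n)$ bits. This holds for coalitions of any number and sizes, and for any bounded value function of the neighbors' label counts (Theorem~\ref{upper}(a)).
\item All Owen values can be computed exactly in $O(nk^{D+1}\log^2(2k))$ arithmetic operations after sorting (Theorem~\ref{upper}(b)).
\item Under the Strong Exponential Time Hypothesis, the first bound is optimal in its exponent. For $k\le n^\alpha$ and $\delta>0$, time $O(n^{1+D\alpha-\delta})$ does not suffice to find even one Owen value to $O(\log n)$ bits (Theorem~\ref{lower}).
\end{itemize}
So in Bax's setting the cost of Owen values is essentially $nk^2$. It is cubic in $n$ when $k$ is unrestricted, although Shapley values then still take nearly linear time.

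Our methods use several known ideas. We replace permutations by an integral, following Owen \cite{owen72}. Dividing one participant out of a generating function goes back to Mann and Shapley \cite{mann}. Lyu and Peng \cite{lyu} add up shared tables before removing an example, and our sweep does this for coalitions. Jin and Wu \cite{jin} count subset sums through logarithms of generating functions. Kakimura and Terai \cite{kakimura} use power series for voting games, at a cost for Shapley values of about the quota times the number of players. Mohammadi et al.\ \cite{quadra} use quadrature for integrals like the one in Lemma~\ref{poly}. Our lower bound starts from the encoding idea of Abboud et al.\ \cite{abhs} for Subset Sum, which checks consistency by Behrend's construction \cite{behrend}. We add a way to pose about $k$ subset-sum problems, each with about $k^D$ possible sums, using only about $k$ examples in all.

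Section~\ref{review} fixes definitions, and Section~\ref{lemmas} proves two lemmas about random orders. Section~\ref{freq} applies them to values that depend only on label counts. Section~\ref{knn} builds the nearest-neighbor algorithm from these parts and then proves the lower bound. Section~\ref{discussion} lists questions that remain.

\section{Review: Owen Values and Induced Games}\label{review}
Let $v(S)$ be the value produced by a set $S$ of examples, and let coalitions $C_1,\ldots,C_m$ partition the examples. Order the coalitions uniformly at random, and let $B_h$ be the union of those before $C_h$. The \emph{induced game} on $C_h$ is
$$ v_h(T)=\E\, v(B_h\cup T),\qquad T\subseteq C_h. $$
If every coalition is a single example, then the Shapley value of the example in $C_h$ is $v_h(C_h)-v_h(\emptyset)$. In general, the Owen value of $i\in C_h$ is its Shapley value in the game $v_h$. So Owen values come from forming induced games twice: first on the coalitions, then on the single examples within each coalition. Marginal contributions telescope, so the Owen values in $C_h$ sum to
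\begin{equation}\label{total}
\E\,[v(B_h\cup C_h)-v(B_h)].
\end{equation}

Labels are $1,\ldots,D$, and constants in $O(\cdot)$ may depend on $D$. We write $\e_\sigma$ for the unit vector of label $\sigma$, $\one$ for the all-ones vector, $|g|$ for the sum of the coordinates of $g\in\Z_{\ge0}^D$, and $I(\cdot)$ for an indicator. Logarithms are binary. Except where we speak of exact arithmetic, an \emph{operation} is a memory access, comparison, or arithmetic step on fixed-point numbers of $O(d)$ bits, where the integer $d$ is a precision parameter. Our error bounds include rounding.

\section{Two Lemmas on Random Orders}\label{lemmas}
The first lemma is standard \cite{owen72}.

\begin{lemma}\label{arrival}
The set of coalitions before $C_h$ can be generated by drawing $t$ uniformly from $[0,1]$ and then including each other coalition independently with probability $t$. It equals a specified set of $r$ other coalitions with probability $\frac1m\binom{m-1}{r}^{-1}$.
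\end{lemma}

\begin{proof}
Order the coalitions by independent uniform arrival times, and let $t$ be the time of $C_h$. The specified set precedes $C_h$ in $r!\,(m-1-r)!$ of the $m!$ orders.
\end{proof}

After a Fourier transform, Lemma~\ref{arrival} leads to integrals of products, with a different factor left out for each coalition. The next lemma gives all of these integrals as values of one polynomial of low degree. The integrands may oscillate rapidly, so we separate an exponential factor and integrate against it directly.

\begin{lemma}\label{poly}
Let $z_1,\ldots,z_m$ be complex numbers of modulus one, let $d\ge\max(1,\log m)$, and let $\theta\in\{\frac12,\frac14,\ldots\}$. There is a polynomial $Q$ of degree at most $M=17d$, with coefficients of size $2^{O(d)}$, such that for every $h$,
$$ \Bigl|\,Q(z_h)-\int_0^\theta\prod_{h'\ne h}(1-t+tz_{h'})\,dt\,\Bigr|\le 3\cdot2^{-d}. $$
It can be computed in $O(d^2)$ operations from the sums $\sum_h z_h^j$, $0\le j\le M$, given to $O(d)$ bits.
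\end{lemma}

\begin{proof}
Let $u_h=1-z_h$, $P_r=\sum_hu_h^r$, and $\rho=\sum_h|u_h|^2$. Since $|z_h|=1$, we have $|u_h|\le2$ and $|u_h|^2=2\operatorname{Re}u_h$. In particular $\rho=2\operatorname{Re}P_1$.

First, shorten the interval. Compute $\tilde\rho$ within $1$ of $\rho$, and let $\tau$ be the first of $\theta,\theta/2,\ldots$ with $\tau\tilde\rho\le8.5d$. Then $\tau\rho\le9d$, and either $\tau=\theta$ or $\tau\rho\ge4d$. For $0\le t\le\frac12$,
$$ |1-tu_h|^2=1-t(1-t)|u_h|^2\le e^{-t|u_h|^2/2}. $$
So the integrand has modulus at most $e^{-t(\rho-4)/4}\le e^{1/2}e^{-t\rho/4}$, and the integral over $[\tau,\theta]$ has modulus at most $2^{-d}$.

Next, define the entire functions
$$ H(t)=\prod_h(1-tu_h)e^{tu_h},\qquad H_h(t)=\frac{H(t)}{1-tu_h}. $$
The integrand is $e^{-tP_1}H_h(t)$. Every complex $\zeta$ satisfies $|1-\zeta|^2\le\exp(-2\operatorname{Re}\zeta+|\zeta|^2)$, that is, $|(1-\zeta)e^\zeta|\le e^{|\zeta|^2/2}$. Hence on the circle $|t|=2\tau\le1$,
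$$ |H_h(t)|\le \exp(2|t|+|t|^2\rho/2)\le e^{2+9d}\le2^{16d}. $$
By Cauchy's estimate, the coefficient of $x^s$ in $H_h(\tau x)$ has modulus at most $2^{16d-s}$. So truncating this series after degree $M$ changes it by at most $2^{-d}$ on $[0,1]$. Write
$$ H(\tau x)=\sum_s\eta_sx^s,\qquad \lambda=\tau P_1,\qquad \mu_s=\int_0^1x^se^{-\lambda x}\,dx. $$
The coefficient of $x^s$ in $H_h(\tau x)$ is $\sum_{r\le s}\eta_{s-r}(\tau u_h)^r$. Since $\operatorname{Re}\lambda\ge0$, the polynomial
$$ Q(z)=\tau\sum_{r=0}^M\tau^r(1-z)^r\sum_{s=r}^M\eta_{s-r}\mu_s $$
has $Q(z_h)$ within $2^{-d}$ of the integral over $[0,\tau]$.

It remains to compute $Q$. The binomial theorem gives $P_1,\ldots,P_M$ from the supplied sums. The formal identity $H(\tau x)=\exp(-\sum_{r\ge2}\tau^rP_rx^r/r)$ gives
$$ \eta_0=1,\qquad \eta_s=-\frac1s\sum_{r=2}^s\tau^rP_r\,\eta_{s-r}. $$
Here $|\tau^rP_r|\le\tau^2\rho\le5d$. So step $s$ multiplies the running sum of absolute values, and the running sum of earlier errors, by at most $1+5d/s$. The product of these factors for $s\le M$ is $\binom{22d}{5d}\le2^{22d}$.

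If the computed $|\lambda|$ is at most $M+1$, obtain each $\mu_s$ from $O(d)$ terms of the series $\sum_j(-\lambda)^j/(j!\,(s+j+1))$. Otherwise use
$$ \mu_0=\frac{1-e^{-\lambda}}{\lambda},\qquad \mu_s=\frac{s\mu_{s-1}-e^{-\lambda}}{\lambda}, $$
which does not amplify earlier errors because $s\le|\lambda|$. Since $|\lambda|\le m\le2^d$, we can find $e^{-\lambda}$ by summing the series for $e^{-\lambda/2^d}$ and squaring $d$ times. Finally, expand $Q$ in powers of $z$.

There are a constant number of stages. Each takes $O(d^2)$ operations, involves numbers of size $2^{O(d)}$, and amplifies errors by $2^{O(d)}$. So $O(d)$ bits keep the total rounding error in the coefficients of $Q$ below $2^{-d}$.
\end{proof}

\section{Frequency-Based Values}\label{freq}
Let $\Delta=\{g\in\Z^D_{\ge0}:|g|<k\}$. By a \emph{table} we mean a real function on $\Z^D_{\ge0}$ that is zero outside $\Delta$. Suppose that coalition $h$ has label counts $g_h$, and that a table $\omega$ assigns a value to the total counts. The induced game on coalition $h$ is then described by the table
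\begin{equation}\label{vh}
V_h(g)=\E\,\omega\Bigl(g+\sum_{h'\text{ before }h}g_{h'}\Bigr).
\end{equation}
We will express $V_h(g)$ in the form $\sum_\ell F_\ell(g+\ell g_h)$, with arrays $F_\ell$ that are shared by all coalitions.

\subsection{An Exact Formula with $k$ Arrays}
Let $m'$ be the number of nonzero vectors $g_h$. For $g\in\Delta$, let $a_r(g)$ be the coefficient of $s^r\xi^g$ in $\prod_{h:g_h\ne0}(1+s\xi^{g_h})$, where $\xi^g=\xi_1^{g_1}\cdots\xi_D^{g_D}$. It is zero for $r\ge k$. When one vector $g_h$ changes, we can divide out its old factor and multiply in its new one with one pass over the array for each. This takes $O(k^{D+1})$ exact arithmetic operations.

\begin{lemma}\label{exact}
From $\omega$, $m'$, and the array $a$, we can compute tables $F_0,\ldots,F_{k-1}$ such that $V_h(g)=\sum_{\ell<k}F_\ell(g+\ell g_h)$ whenever $g_h\ne0$. This takes $O(k^{D+1}\log^2(2k))$ exact arithmetic operations.
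\end{lemma}

\begin{proof}
Coalitions with zero vectors do not affect (\ref{vh}), and the others appear in uniformly random order. Let $\pi_r=\frac1{m'}\binom{m'-1}{r}^{-1}$ for $r<m'$, and $\pi_r=0$ otherwise. Dividing the product by $1+s\xi^{g_h}$ shows that $\sum_\ell(-1)^\ell a_{r-\ell}(g'-\ell g_h)$ counts the sets of $r$ other nonzero coalitions with total $g'\in\Delta$. (Terms with a negative index or coordinate are zero.) By Lemma~\ref{arrival}, the identity holds with
$$ F_\ell(g)=(-1)^\ell\sum_{r,g'}a_r(g')\,\pi_{r+\ell}\,\omega(g+g'). $$
Terms with $\ell\ge k$ drop out, since then $|\ell g_h|\ge k$. These sums form one correlation of two $(D+1)$-dimensional arrays of side $O(k)$, which is one product of polynomials of degree $O(k^{D+1})$. Polynomials of degree $N$ can be multiplied in $O(N\log N\log\log N)$ arithmetic operations \cite{cantor}.
\end{proof}

\subsection{A High-Precision Formula with $O(d)$ Arrays}
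The extra factor of $k$ in Lemma~\ref{exact} comes from tracking how many coalitions have arrived. Lemma~\ref{poly} removes it. We first work in the group $\Gamma=(\Z/L\Z)^D$, where $L\ge2$ is a power of two. Let $Y_h(t)$ be the random sum that includes each $g_{h'}$ with $h'\ne h$ independently with probability $t$. The \emph{histogram} of the vectors records how many of them take each value.

\begin{lemma}\label{cyclic}
Let $g_1,\ldots,g_m\in\Gamma$, $w:\Gamma\to[-1,1]$, $\theta\in\{1,\frac12,\frac14,\ldots\}$, and $d\ge\log(mL)$. From $w$, $\theta$, and the histogram, $O(L^Dd^2)$ operations produce real arrays $F_\ell$ on $\Gamma$, for $|\ell|=O(d)$, with entries of size $2^{O(d)}$, such that for all $h$ and $g$,
$$ \Bigl|\int_0^\theta\E\,w(g+Y_h(t))\,dt-\sum_\ell F_\ell(g+\ell g_h)\Bigr|\le2^{-d}. $$
\end{lemma}

\begin{proof}
Suppose first that $\theta\le\frac12$. Expand $w=\sum_\chi\hat w(\chi)\chi$ over the $L^D$ characters of $\Gamma$, so that $|\hat w(\chi)|\le1$. The integral equals
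$$ \sum_\chi\hat w(\chi)\chi(g)\int_0^\theta\prod_{h'\ne h}\bigl(1-t+t\chi(g_{h'})\bigr)\,dt. $$
For each $\chi$, apply Lemma~\ref{poly} with $z_h=\chi(g_h)$ and with $(D+1)d+4$ in place of $d$. The required sum $\sum_h\chi(g_h)^j$ is the Fourier transform of the histogram at the character $\chi^j$, so a single fast Fourier transform supplies all inputs. Let $\sum_\ell q_\ell(\chi)z^\ell$ be the resulting polynomial, and set
$$ F_\ell(g)=\operatorname{Re}\sum_\chi\hat w(\chi)q_\ell(\chi)\chi(g). $$
Since $\chi(g)\chi(g_h)^\ell=\chi(g+\ell g_h)$ and $L^D\le2^{Dd}$, the error is at most $\frac3{16}2^{-d}$. There are $O(d)$ transforms. Each takes $O(L^Dd)$ operations and amplifies rounding errors by $2^{O(d)}$, so $O(d)$ bits keep the total error below $\frac12 2^{-d}$.

For $\theta=1$, we must add the integral over $[\frac12,1]$. Let $g^*=\sum_hg_h$ and $w'(g)=w(g^*-g)$. Taking complements shows that $Y_h(1-t)$ has the distribution of $g^*-g_h-Y_h(t)$. So this integral equals $\int_0^{1/2}\E\,w'(g_h-g+Y_h(t))\,dt$. The first case approximates it by $\sum_\ell F'_\ell(-(g-(\ell+1)g_h))$, which has the required form after reflecting and renumbering the arrays.
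\end{proof}

The total counts can be much larger than $k$, but we can still work modulo a number close to $k$. Let $L$ be the least power of two that is at least $16kd$. Let $\bar g=g$ if $g\in\Delta$, and $\bar g=k\e_1$ otherwise.

\begin{lemma}\label{approx}
Let $|\omega|\le1$ and $d\ge2+\log(mk)$. From $\omega$ and the histogram of $\bar g_1,\ldots,\bar g_m$, $O(k^Dd^{D+2})$ operations produce arrays $F_\ell$ on $\Gamma$, for $|\ell|=O(d)$, with entries of size $2^{O(d)}$, such that for all $h$ and all $g\in\Delta$,
$$ \Bigl|V_h(g)-\sum_\ell F_\ell(g+\ell\bar g_h)\Bigr|\le2\cdot2^{-d}. $$
\end{lemma}

\begin{proof}
Replacing each $g_{h'}$ by $\bar g_{h'}$ does not change (\ref{vh}), because a sum that includes an altered vector lies outside $\Delta$ either way. Form $Y=Y_h(t)$ from the vectors $\bar g_{h'}$, over the integers. By Lemma~\ref{arrival}, $V_h(g)=\int_0^1\E\,\omega(g+Y)\,dt$.

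Let $\Sigma=\sum_h|\bar g_h|$, and let $\theta$ be the largest of $1,\frac12,\ldots$ with $\theta\Sigma\le8kd$. The variable $|Y|/k$ is a sum of independent variables in $[0,1]$. If its mean is $\mu$, then convexity gives $\E\,e^{\pm|Y|/k}\le\exp((e^{\pm1}-1)\mu)$. For $t\le\theta$ we have $\mu\le8d$, so Markov's inequality gives
$$ \Pr(|Y|\ge L-k)\le\exp\bigl(8(e-1)d+1-16d\bigr)\le e^{1-2d}. $$
If $t>\theta$, then $\theta\le\frac12$ and $\mu\ge\theta(\Sigma-k)/k\ge4d-\frac12$, so
$$ \Pr(|Y|<k)\le\exp\bigl(1-(1-e^{-1})(4d-\tfrac12)\bigr)\le e^{1-2d}. $$

Identify $\Gamma$ with $\{0,\ldots,L-1\}^D$, and let $w$ agree with $\omega$ there. If $|Y|<L-k$, reducing $g+Y$ modulo $L$ does not change it. If $|Y|\ge k$, then $\omega(g+Y)=0$. So $V_h(g)$ is within $2e^{1-2d}\le2^{-d}$ of $\int_0^\theta\E\,w(g+Y\bmod L)\,dt$. Apply Lemma~\ref{cyclic} with $2d+5\ge\log(mL)$ in place of $d$.
\end{proof}

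\section{Nearest-Neighbor Classifiers}\label{knn}
Fix an out-of-sample input, and call its true label $1$. Number the in-sample examples $1,\ldots,n$ by increasing distance from it, with ties broken consistently. Let $y_j$ be the label of example $j$, and let $1\le k\le n$. We allow any value function of the form
$$ v(S)=\varphi\bigl(\text{label counts of the $\min(k,|S|)$ nearest members of }S\bigr), $$
where $\varphi$ is given as a list of $O(k^D)$ numbers, scaled to lie in $[-1,1]$. This includes Bax's model, which has two labels, odd $k$, and one value each for a correct decision, a wrong decision, and no decision when $|S|<k$. For several out-of-sample inputs, the Owen values add.

\subsection{Computing All Owen Values}
Let $X_j(S)=\sum_{i\in S,\,i\le j}\e_{y_i}$ be the label counts of $S$ up to position $j$. Call $u$ a \emph{prefix game} on a set $C$ of examples if there are tables $\omega_j$ with
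$$ u(S)=\text{constant}+\sum_{j\in C}\omega_j(X_j(S)),\qquad S\subseteq C. $$
The constant does not affect Owen values, so we never compute it. The \emph{norm} of a list of tables is $\sum_j\max_g|\omega_j(g)|$. We show that $v$ is a prefix game and that induced games of prefix games are prefix games.

\begin{lemma}\label{prefix}
The function $v$ is a prefix game on $\{1,\ldots,n\}$, with all $|\omega_j|\le2$. Its tables can be written down in $O(nk^D)$ operations.
\end{lemma}

\begin{proof}
Define tables by $w_0(g)=\varphi(g)$ and $w_\sigma(g)=\varphi(g+(k-|g|)\e_\sigma)$ for $g\in\Delta$ and $1\le\sigma\le D$. Adding $\e_\sigma$ to $g$ leaves $w_\sigma(g)$ unchanged unless $|g|=k-1$, in which case it goes from $\varphi(g+\e_\sigma)$ to zero. So $w_{y_j}(X_{j-1}(S))-w_{y_j}(X_j(S))$ equals $v(S)$ if $j$ is the $k$th nearest member of $S$, and equals zero otherwise. Also, $w_0(X_n(S))$ equals $v(S)$ if $|S|<k$, and equals zero otherwise. Hence
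$$ v(S)=w_0(X_n(S))+\sum_{j=1}^n\bigl[w_{y_j}(X_{j-1}(S))-w_{y_j}(X_j(S))\bigr]. $$
Set $y_{n+1}=0$ and $\omega_j=w_{y_{j+1}}-w_{y_j}$.
\end{proof}

\begin{lemma}\label{sweep}
Let $u$ be a prefix game on $C$, and let $C_1,\ldots,C_m$ partition $C$. Each induced game $u_h$ is a prefix game, whose list of tables is the image of the list for $u$ under a linear map that does not increase the norm. The lists for all $h$ together can be computed
\begin{itemize}
\item[(a)] in $O(|C|k^Dd^{D+2})$ operations, each with error at most $2A|C|2^{-d}$ in norm, provided that $d\ge2+\log(mk)$ and all $|\omega_j|\le A$, where $1\le A\le2^d$;
\item[(b)] exactly, in $O(|C|k^{D+1}\log^2(2k))$ arithmetic operations.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V_{h,j}$ be the table (\ref{vh}) for $\omega_j$ and the vectors $X_j(C_1),\ldots,X_j(C_m)$. For $T\subseteq C_h$,
$$ u_h(T)=\text{constant}+\sum_{j\in C}V_{h,j}(X_j(T)). $$
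Terms with $j<\min C_h$ do not depend on $T$. For $p\in C_h$, let $I_p$ consist of the $j\in C$ from $p$ up to, but not including, the next member of $C_h$, or through the end of $C$ if there is none. For $j\in I_p$ we have $X_j(T)=X_p(T)$. So $u_h$ is a prefix game with tables
$$ \omega'_p=\sum_{j\in I_p}V_{h,j}. $$
For fixed $h$ the sets $I_p$ are disjoint, and $V_{h,j}$ is an average of shifts of $\omega_j$. This proves the claims of linearity and norm.

For (a), sweep through $C$ in order. Each step changes one vector $X_j(C_h)$, so the histogram takes $O(1)$ operations to update. At step $j$, apply Lemma~\ref{approx} to $\omega_j/A$ and multiply by $A$, to get arrays $F_{j,\ell}$. The group $\Gamma$ is the same at every step, so we can store the running sums $\sum_{j'\le j}F_{j',\ell}$. Throughout $I_p$, the vector of coalition $h$ stays equal to $X_p(C_h)$. Hence for $g\in\Delta$, with error at most $2A|I_p|2^{-d}$,
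$$ \omega'_p(g)\approx\sum_\ell\Bigl(\sum_{j\in I_p}F_{j,\ell}\Bigr)\bigl(g+\ell\,\overline{X_p(C_h)}\bigr). $$
The inner sum is a difference of two running sums. So each $\omega'_p$ takes $O(k^Dd)$ further operations, however long $I_p$ is.

For (b), maintain $m'$ and the array $a$ in place of the histogram, and use Lemma~\ref{exact}. It applies because $X_j(C_h)\ne0$ for $j\in I_p$. Each $\omega'_p$ then takes $O(k^{D+1})$ further arithmetic operations.
\end{proof}

\begin{theorem}\label{upper}
For any coalitions, the Owen values of all $n$ examples can be computed deterministically
\begin{itemize}
\item[(a)] to within $2^{-b}$, for any integer $b\ge1$, in $O(nk^D(b+\log n)^{D+2})$ operations on numbers of $O(b+\log n)$ bits;
\item[(b)] exactly, in $O(nk^{D+1}\log^2(2k))$ arithmetic operations after sorting by distance.
\end{itemize}
\end{theorem}

\begin{proof}
Start with Lemma~\ref{prefix}. Apply Lemma~\ref{sweep} to the coalitions, and then apply it to each induced game with its partition into single examples. This leaves one table $\omega''_i$ per example, and the Owen value of $i$ is $\omega''_i(\e_{y_i})-\omega''_i(0)$. The operation counts follow from $\sum_h|C_h|=n$.

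For the error in (a), take $d=b+2\lceil\log n\rceil+5$. Rounding $\varphi$ to $d$ bits changes an Owen value by at most $2\cdot2^{-d}$. The initial list has norm at most $2n$. The first application has error at most $4n2^{-d}$, so its output entries have size at most $3n$. The second does not amplify this error and adds at most $6n^22^{-d}$. So each Owen value has error at most $22n^22^{-d}\le2^{-b}$.
\end{proof}

Coalitions may themselves be nested, as with patients within hospitals within regions. Winter's value \cite{winter} extends the Owen value to this case by forming induced games once per level. The same proof covers $H$ levels, with $H$ times as many operations and with $d$ increased by $O(\log H)$.

\subsection{A Matching Lower Bound}
Now use the ordinary voting rule: $v(S)=1$ if $|S|\ge k$ and label $1$ has more votes than each other label among the $k$ nearest members of $S$, and $v(S)=0$ otherwise. Time in this subsection is measured on a random-access machine with words of logarithmic length. The Strong Exponential Time Hypothesis (SETH) \cite{ip} states that for every $\gamma>0$ there is a $q\ge3$ such that satisfiability of $q$-CNF formulas on $N$ variables cannot be decided in time $O(2^{(1-\gamma)N})$.

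We first turn a $q$-CNF formula into a sequence of subset-sum problems whose weights grow slowly. Fix integers $G\ge q$ and $1\le a\le G$, and let $\beta=G+Da$. Constants in $O(\cdot)$ may now depend on these. After adding dummy variables, split the variables into $\beta$ blocks of size $\nu=N/\beta+O(\sqrt N)$, where $\nu$ is a perfect square. Each block takes a value in $\{0,\ldots,\Lambda-1\}$, where $\Lambda=2^\nu$. The blocks have three roles:
\begin{itemize}
\item There are $G-a$ phase blocks. An assignment $p$ to them is a \emph{phase}.
\item There are $a$ round blocks. Their values $\tau_0,\ldots,\tau_{a-1}$ define a \emph{round} $\tau=\sum_i\tau_i\Lambda^i$.
\item For each label $\sigma$, there are $a$ blocks \emph{checked by} $\sigma$.
\end{itemize}

Create a \emph{class} for each set of $q$ blocks. Its \emph{items} are the assignments to those blocks that satisfy all clauses lying entirely within them. Add one more class, with no blocks and a single item, called the \emph{probe}. Number the classes $0,\ldots,c-1$, where $c=\binom\beta q+1$. A \emph{transversal} is a set with one item from each class. An item is \emph{enabled} at $(p,\tau)$ if it agrees with $p$ and $\tau$ on its phase and round blocks. Every clause lies within some $q$ blocks. So the formula is satisfiable if and only if, for some $(p,\tau)$, there is a transversal of enabled items that agree on every checked block.

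\begin{lemma}\label{code}
We can assign each item $\iota$, in time polynomial in $N$, a vector $w(\iota)\in\Z^D$ with entries of size at most $\Lambda^a2^{O(\sqrt N)}$, such that a transversal agrees on every checked block if and only if its vectors sum to zero.
\end{lemma}

\begin{proof}
Write the value of a checked block as a vector $z$ of $\sqrt\nu$ digits in base $2^{\sqrt\nu}$. The block lies in $f=\binom{\beta-1}{q-1}$ classes. Choose one of them. Its items contribute $-(f-1)(z,\|z\|^2)$ for this block, items of the other $f-1$ classes contribute $(z,\|z\|^2)$, and all remaining items contribute zero. Suppose that a transversal gives the block the digit vectors $z_0,\ldots,z_{f-1}$, with $z_0$ from the chosen class. If they are equal, the contributions cancel. Conversely, if the contributions cancel, then
$$ \sum_{i\ge1}\|z_i-z_0\|^2=\sum_{i\ge1}\|z_i\|^2-2z_0\cdot\sum_{i\ge1}z_i+(f-1)\|z_0\|^2=0. $$

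List the coordinates of these contributions over all blocks checked by $\sigma$. Give coordinate $i$ the radix $r_i=f2^{\sqrt\nu}$ if it holds a digit, and $r_i=f\sqrt\nu\,4^{\sqrt\nu}$ if it holds a squared norm. If item $\iota$ contributes $s_i$ in coordinate $i$, set $w_\sigma(\iota)=\sum_is_ir_1\cdots r_{i-1}$. In coordinate $i$, the contribution of one item and the total of a transversal both have absolute value less than $r_i$. So, reducing modulo $r_1,r_2,\ldots$ in turn, the numbers $w_\sigma$ sum to zero over a transversal only if every coordinate does. Finally, $|w_\sigma(\iota)|<\prod_ir_i=\Lambda^a2^{O(\sqrt N)}$.
\end{proof}

Items will become coalitions, and weights will become label counts. Counts can only grow with distance, so we raise all weights a little in each round and arrange for this growth to cancel in any enabled transversal. For each round block $i$, choose one class that contains it. Let $t(\iota)$ be the sum of $c\Lambda^i\cdot(\text{the value $\iota$ gives block }i)$ over the blocks $i$ for which the class of $\iota$ was chosen. Then $\sum t(\iota)=c\tau$ over any transversal enabled at $(p,\tau)$.

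Choose an integer $Z\le\Lambda^a2^{O(\sqrt N)}$ that exceeds every $|w_\sigma(\iota)-t(\iota)+\tau|$, and let
$$ V=c2^c,\qquad W=2(c+1)Z,\qquad R=VcW+2^c-1. $$
For an item $\iota$ of class $s$, define its \emph{count vector} at $(p,\tau)$ by
$$ A_\sigma(\iota,p,\tau)=V\bigl(W+w_\sigma(\iota)-t(\iota)+\tau\bigr)+2^s+I(\sigma=2\text{ and $\iota$ is not enabled at }(p,\tau)). $$
The entries are positive, and each rises by at least $V-1$ from one round to the next.

\begin{lemma}\label{hit}
The formula is satisfiable if and only if, at some $(p,\tau)$, the count vectors of some set of items sum to $R\one$. Any such set is a transversal. At no $(p,\tau)$ does a set of items have sum $R\one+\e_1-\e_2$.
\end{lemma}

\begin{proof}
Suppose that a set has one of these two sums. Each entry of a count vector lies strictly between $V(W-Z)$ and $V(W+Z)$. Since $(c+1)V(W-Z)>R+1$ and $(c-1)V(W+Z)<R$, the set has exactly $c$ items. In each coordinate, the terms $2^s+I(\cdot)$ total at most $c(2^{c-1}+1)<V$, so their total is the residue of the sum modulo $V$. The residue in coordinate $2$ is therefore at least the residue in coordinate $1$. This excludes $R\one+\e_1-\e_2$, whose residues there are $2^c-2$ and $2^c$.

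So the sum is $R\one$. Coordinate $1$ gives $\sum2^s=2^c-1$. A sum of $c$ powers of two has $c$ ones in binary only if the powers are distinct, so the set is a transversal. Coordinate $2$ then shows that all its items are enabled. The terms $\tau-t(\iota)$ cancel, which leaves $\sum w(\iota)=0$. Conversely, an enabled transversal with $\sum w(\iota)=0$ has sum $R\one$. Now apply Lemma~\ref{code}.
\end{proof}

Next we build the examples. Let $J\subseteq\{2,\ldots,D\}$, and let the number of neighbors be $k_J=DR+1+|J|$. (For two labels, only $J=\emptyset$ will be used.) List examples from nearest to farthest as follows, for instance at the points $1,2,\ldots$ of a line with the out-of-sample input at $0$.
\begin{enumerate}
\item Begin with a coalition $C_1$ of $k_J$ examples with label $1$.
\item For each phase $p$ in turn, create a new coalition for each item, and then:
\begin{enumerate}
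\item Give the probe coalition one \emph{extra} example with each label in $J$.
\item For $\tau=0,\ldots,\Lambda^a-1$, append examples until the coalition of each item $\iota$ has counts $A(\iota,p,\tau)$, apart from the extra examples. Call this position a \emph{checkpoint}. Directly after it, append a \emph{pair} of examples in the probe coalition, with labels $1$ and $2$ in that order. The pair counts toward the next round's counts.
\item Append $k_J$ more examples with label $1$ to each coalition of the phase.
\end{enumerate}
\item Append one last coalition that brings the number of examples to $n=\Lambda^{G+q+1}$.
\end{enumerate}
We have $k_J\le\Lambda^a2^{O(\sqrt N)}$. There are $\Lambda^{G-a}$ phases, each with at most $c\Lambda^q$ coalitions of $O(k_J)$ examples. So the first two steps use at most $\Lambda^{G+q}2^{O(\sqrt N)}$ examples, which is less than $n$ for large $N$. The construction takes time $nN^{O(1)}$.

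Let $v_J$ be the value function of this instance, and let $v'_J$ be that of the instance with every pair in the opposite order. All these instances have the same list of $m$ coalitions.

\begin{lemma}\label{detect}
For large $N$, the Owen values of example $1$ in these at most $2^D$ instances, each known to within $n^{-c-3}$, decide whether the formula is satisfiable. For $D=2$, the two instances with $J=\emptyset$ suffice.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be a set of coalitions, and write $v_J(\mathcal S)$ for the value of its union. The label counts of its $k_J$ nearest members are the same for $v_J$ and $v'_J$ unless its members of ranks $k_J$ and $k_J+1$ form a pair. They form the pair at checkpoint $(p,\tau)$ exactly when:
\begin{itemize}
\item $\mathcal S$ contains the probe coalition of phase $p$;
\item $\mathcal S$ contains neither $C_1$ nor any coalition of an earlier phase; and
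\item the count vectors at $(p,\tau)$ of its items from phase $p$ have a sum $A$ with $|A|=DR$.
\end{itemize}
These conditions do not depend on $J$, and they hold for at most one checkpoint. When they hold, $v_J(\mathcal S)-v'_J(\mathcal S)=\Psi(A+\sum_{\sigma\in J}\e_\sigma)$, where
$$ \Psi(A)=I(A_1\ge A_\sigma\text{ for all }\sigma\ge2)-I(A_1\ge A_2+2,\text{ and }A_1\ge A_\sigma+1\text{ for all }\sigma\ge3). $$

Define $u=\sum_J(-1)^{|J|}(v_J-v'_J)$ on sets of coalitions. The sum is over $J=\emptyset$ alone if $D=2$, and over all $J$ otherwise. If no checkpoint meets the conditions, then $u(\mathcal S)=0$. Suppose that one does. For $D=2$, the difference $A_1-A_2$ is even, so $u(\mathcal S)=I(A=R\one)$. For $D\ge3$, each indicator in $\Psi$ is a product over $\sigma\ge2$, and the alternating sum turns each inequality into an equality:
$$ u(\mathcal S)=I(A_1=A_\sigma\text{ for all }\sigma\ge2)-I(A_1=A_2+2,\text{ and }A_1=A_\sigma+1\text{ for all }\sigma\ge3). $$
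Since $|A|=DR$, this is $I(A=R\one)-I(A=R\one+\e_1-\e_2)$. The second term is zero by Lemma~\ref{hit}.

So $u\ge0$, and $u(\mathcal S)=0$ whenever $C_1\in\mathcal S$. By Lemma~\ref{hit}, $u$ is identically zero if the formula is unsatisfiable. Otherwise $u(\mathcal S)=1$ for some set $\mathcal S$ of $c$ coalitions.

Let $o_J$ and $o'_J$ be the Owen values of example $1$ under $v_J$ and $v'_J$. The members of $C_1$ have the same label and always vote when present, so they have equal Owen values. By (\ref{total}), with $\mathcal B$ the random set of coalitions before $C_1$,
$$ \sum_J(-1)^{|J|}k_J(o_J-o'_J)=-\E\,u(\mathcal B). $$
This is zero for an unsatisfiable formula. For a satisfiable one, Lemma~\ref{arrival} shows that it is at most $-\frac1m\binom{m-1}{c}^{-1}\le-n^{-c-1}$. The given approximations determine it to within $2^Dn^{-c-2}$, which is less than half this gap for large $N$.
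\end{proof}

\begin{theorem}\label{lower}
Assume SETH. Fix $D\ge2$, a rational $\alpha\in(0,1]$, and $\delta>0$. There is a constant $\kappa$ such that no algorithm finds the Owen value of the nearest example under the ordinary voting rule, to within $n^{-\kappa}$, in time $O(n^{1+D\alpha-\delta})$ on all instances with $k\le n^\alpha$. For $D=2$, this remains true when $k$ is required to be odd.
\end{theorem}

\begin{proof}
We may assume $\delta<\alpha$. Take $q$ from SETH with $\gamma=\delta/(2D+3)$. Choose $G\ge2(D+1)(q+1)/\delta$ such that $a=\alpha G$ is an integer, and let $\kappa=c+3$. For large $N$, the instances have $k_J\le\Lambda^{a+\alpha(q+1)}=n^\alpha$. For $D=2$, the number $k_\emptyset=2R+1$ is odd.

By Lemma~\ref{detect}, an algorithm as in the statement would decide satisfiability in time $O(n^{1+D\alpha-\delta})$, including the construction. Since $\beta=G(1+D\alpha)\le(D+1)G$,
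$$ (G+q+1)(1+D\alpha-\delta)\le\beta-\delta G+(D+1)(q+1)\le\beta-\frac{\delta G}2\le\beta\Bigl(1-\frac{\delta}{2D+2}\Bigr). $$
Since $n=\Lambda^{G+q+1}$ and $\Lambda^\beta=2^{N+O(\sqrt N)}$, the time is $O(2^{(1-\gamma)N})$. This contradicts the choice of $q$.
\end{proof}

On the same instances and at the same accuracy, Theorem~\ref{upper}(a) finds every Owen value in time $n^{1+D\alpha}(\log n)^{O(1)}$. So the exponent $1+D\alpha$ is optimal under SETH. The proof uses only the total (\ref{total}) for $C_1$, so the lower bound also applies to computing the dividend of a single coalition.

\section{Discussion}\label{discussion}
Under SETH, high-precision Owen values for nearest-neighbor classifiers cost $nk^D$, up to factors smaller than any power of $n$. In the worst case, valuing every example is essentially no harder than valuing one. For exact rational output, our method uses about $k$ times as many operations, and its numbers may be long. We do not know whether that factor is necessary.

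The lower bound requires error $n^{-\kappa}$ for a large constant $\kappa$. Some such requirement is unavoidable, because sampling permutations estimates one value to constant error in nearly linear time. It would be useful to know the best running time at the accuracies in between.

Finally, the hard instances use coalitions of about $k$ examples, while coalitions of one example allow nearly linear time in Bax's model. Many contributors hold an intermediate amount of data. Determining the optimal cost as a function of the largest coalition size, along with $n$ and $k$, would show how quickly the cost of accounting for coalitions sets in.

\end{document}
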